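# RISK-SENSITIVE ORDINAL OPTIMIZATION WITHOUT A PARAMETRIC FAMILY: SAMPLE COMPLEXITY IN BONDESSON'S CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many i.i.d. simulation outputs are needed to select, with prescribed confidence, the system whose loss is least likely to exceed a large threshold. Crude Monte Carlo needs about $1/p$ outputs, where $p$ is the second smallest exceedance probability. Ahn and Kim (2023) avoid this cost by assuming a known parametric family. We assume only that each loss density is hyperbolically completely monotone, a property shared by most of their families. One policy, valid on this entire infinite-dimensional class, is optimal up to logarithmic factors at each instance. If the tails are of Weibull type and the smallest probability is $o(p)$, it needs only $p^{-o(1)}$ outputs. With distinct tail parameters, the optimal cost, up to logarithmic factors, is $\log^2(1/p)$ for gamma losses, $\exp\{\Theta(\log^{1/(1+2\tau)}(1/p))\}$ for Weibull losses of common shape $\tau<1$, and $p^{-1+o(1)}$ for lognormal losses.

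## 1 INTRODUCTION

A decision maker who compares designs by their probability of catastrophic loss must often decide before any catastrophe has been simulated. The decision then rests on an assumption linking ordinary outputs to extreme ones. Ahn and Kim (2023) formalize this problem as *risk-sensitive ordinal optimization*, in the framework of Glynn and Juneja (2004). They show that counting exceedances gives an error exponent that vanishes with the exceedance probability $p$, whereas a known parametric family gives an exponent free of the threshold. They leave open what can be done when the distributions are only partially known.

This paper answers that question when the partial knowledge is membership in the class of Bondesson (1992). The class contains the gamma, inverse gamma, inverse Gaussian and lognormal laws, the Weibull laws with shape at most one, and all products and ratios of independent such variables. Its definition involves no constants for the user to supply. We identify a quantity $H$ that determines the optimal sample size up to logarithmic factors, and we give a policy that attains it. For Weibull-type tails with a separated best system, we prove that $H=p^{-o(1)}$. This is *logarithmic efficiency*, the usual goal of importance sampling (Asmussen and Glynn 2007), obtained here from unmodified outputs. We also evaluate $H$ for the families above and find four different regimes.

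The closest work is Ahn and Kim (2025), who rank regularly varying losses by estimated tail indices. Their guarantees are asymptotic for each fixed instance, and the index ranking agrees with the desired one only beyond an unknown threshold. The estimators of de Valk (2016) reach probabilities that are polynomially small in the sample size, also without uniform error control. Uniform guarantees are impossible without assumptions (Mossel and Ohannessian 2019), and Lam and Mottet (2017) obtain conservative ones from tail convexity. None of these works certifies a selection at the given threshold from $p^{-o(1)}$ outputs.

Several of our tools have precedents. Power-law bounds for analytic extrapolation appear in Demanet and Townsend (2019) and, for completely monotone functions, in Brown and Grabovsky (2024). Batenkov et al. (2019) treat extrapolation from data with decaying weights. That positivity improves recovery near sparse measures is known from Donoho et al. (1992). The quantity $H$ is a local Hellinger modulus in the spirit of Donoho and Liu (1991). Our policy combines the sampling idea of Kalyanakrishnan et al. (2012) with interval statistics, which Compton and Valiant (2025) and Compton and Li (2026) use to control Hellinger distance.

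Section 2 states the problem and a general lower bound. Section 3 develops the extrapolation inequality and evaluates $H$. Section 4 gives the policy, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 PROBLEM FORMULATION

There are $k\ge2$ independent systems. System $i$ produces i.i.d. positive losses with an unknown density $f_i$ from a known class $\mathcal F$. For a density $g$, write
$$p_g(x)=\int_x^\infty g,\qquad \Lambda_g(x)=-\log p_g(x),$$
abbreviated to $p_i$ and $\Lambda_i$ when $g=f_i$. Given a threshold $\nu$, suppose that $b$ is the unique minimizer of $p_i(\nu)$ and that $p_b(\nu)>0$. Set
$$p=\min_{i\ne b}p_i(\nu),\qquad \Lambda=\log(1/p).$$
A system attaining $p$ is called a *runner-up*.

A policy samples adaptively, stops after $T$ samples, and returns an index. It is *$\delta$-correct on $\mathcal F$* if, for every instance in $\mathcal F^k$, it returns a non-minimizer with probability at most $\delta$. Throughout, $c$ and $C$ are positive constants that may depend on the true densities, but not on $\nu$, $\delta$ or an alternative density $g$.

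### 2.1 Inefficiency of Classical Shape Constraints

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Certifying $b$ amounts to finding a level $q$ that separates its tail probability from the others. Accordingly, define
$$d_b(q)=\inf\{h^2(f_b,g):g\in\mathcal F,\ p_g(\nu)>q\},$$
$$d_i(q)=\inf\{h^2(f_i,g):g\in\mathcal F,\ p_g(\nu)<q\}\quad(i\ne b),$$
and
$$H=H(\nu)=\inf_{p_b(\nu)\le q\le p}\ \sum_{i=1}^k\frac1{d_i(q)}.\tag{1}$$

**Theorem 1** Let $\mathcal F$ be any class and $\delta\le1/8$. If a $\delta$-correct policy satisfies $\mathrm P(T\le t)\ge3/4$ at the true instance, then $t\ge H/300$.

Suppose, for example, that $\mathcal F$ consists of all log-concave densities. Truncating the runner-up at $\nu$ keeps it in the class and moves it by $h^2\le2p$. Hence $H\ge1/(2p)$, even when the true losses are exponential. Log-concavity therefore saves at most a constant factor over crude Monte Carlo when $p_b(\nu)\le p/2$.

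### 2.2 Problem Reformulation with Bondesson's Class

Let $\Omega=\mathbb C\setminus(-\infty,0]$. By a *Pick function* we mean a holomorphic function on $\Omega$ that is real on $(0,\infty)$ and has nonnegative imaginary part in the upper half-plane.

A density $f$ on $(0,\infty)$ is *hyperbolically completely monotone* if, for each $u>0$, $f(uv)f(u/v)$ is completely monotone in $v+1/v$. These densities form Bondesson's class $\mathcal B$. By Bondesson (1992, Chapter 5), see also Fourati (2013, Proposition 2.1), a density belongs to $\mathcal B$ exactly when it is positive and $\varphi(x)=-1-xf'(x)/f(x)$ has the form
$$\varphi(z)=\varphi(1)+(z-1)S(z),\qquad S(z)=\int_{[0,1]}\frac{\mu(d\lambda)}{1-\lambda+\lambda z},\tag{2}$$
for a finite measure $\mu\ge0$. By Nevanlinna's representation, (2) says that $\varphi$ is a Pick function. Integrability of $f$ forces $\mu\neq0$. The class is closed under scaling and under products and ratios of independent variables.

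**Assumption 1** $\mathcal F=\mathcal B$.

This assumption holds from now on. Different systems may come from different families, or from no named family. It also suffices that a known, common, strictly increasing transformation takes the losses into $\mathcal B$. Thus $e^x$ covers Gaussian and log gamma losses, and $x^r$ covers Weibull losses with unknown shapes at most $r$.

For limits as $\nu\to\infty$ we use the conditions in Theorem 1 and Assumption 1 of Ahn and Kim (2023).

**Assumption 2** The index $b$ is the same for all large $\nu$, and $p_b(\nu)/p\to0$.

We measure the gap by
$$\varepsilon=\min\{1,\ \Lambda_b(\nu)/\Lambda-1\},\qquad \ell=\log(2/\varepsilon).$$
Assumption 2 gives $\varepsilon\Lambda\to\infty$, so $\ell\le\log\Lambda$ eventually. When the systems have distinct tail parameters in the sense of Ahn and Kim (2023), $\ell$ is bounded.

## 3 ORDINAL OPTIMIZATION BASED ON TAIL EXTRAPOLATION

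### 3.1 An Extrapolation Inequality

**Theorem 2** For every $f\in\mathcal B$ there is a constant $K$ with the following property. If $g\in\mathcal B$, $\nu\ge K$, $1\le x\le\nu$, $0<\alpha\le1$, and
$$\log\frac1{h^2(f,g)}\ \ge\ \Lambda_f(x)+K\sqrt{\frac\nu x}\,\log\frac2\alpha,\tag{3}$$
then $|\Lambda_g(\nu)-\Lambda_f(\nu)|\le\alpha\Lambda_f(\nu)+K$.

The first term in (3) is the logarithmic cost of observing level $x$. The second is the cost of extrapolating from $x$ to $\nu$. For fixed $\alpha$, accuracy $h^2\le1/n$ therefore controls the tail up to a multiple $c\log^2n$ of the upper $n^{-1/2}$-quantile. No prior bound on $g$ is needed. Balancing the two terms gives the following result.

**Theorem 3** (Logarithmic efficiency) Let Assumption 2 hold. Suppose that the tails are of Weibull type, in the sense that for some $\tau>0$,
$$\Lambda_i(x)\le C(x/x')^\tau\Lambda_i(x')\qquad(1\le x\le x',\ 1\le i\le k).\tag{4}$$
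Then $\log H\le C\Lambda^{1/(1+2\tau)}\ell^{2\tau/(1+2\tau)}$ for large $\nu$. In particular, $H=p^{-o(1)}$.

Condition (4) holds whenever $\Lambda_i(x)\asymp x^{\tau_i}$ at infinity with $\tau_i>0$. This covers all finite products of independent gamma, inverse Gaussian and Weibull variables in $\mathcal B$. The policy of Section 4 does not know $\tau$, and it remains correct when (4) fails.

### 3.2 Sample Complexities for Various Distributions

We now evaluate $H$ when the true densities have a particular form, which is not revealed to the policy. The first result shows that Theorem 3 is sharp.

**Theorem 4** (Weibull-type systems) Let Assumption 2 hold and $0<\tau<1$. Suppose that, for each $i$, $\Lambda_i(x)\sim x^\tau/\theta_i$ and $\varphi_i(z)-c_0z^\tau$ is a Pick function for some $c_0>0$.

(a) As $\nu\to\infty$, $\ \log H\asymp\Lambda^{1/(1+2\tau)}\ell^{2\tau/(1+2\tau)}$.

(b) If also $\varepsilon\to0$, then
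$$\log H\sim\left[\frac{\sqrt\pi\,\Gamma(\tau+1)}{\Gamma(\tau+\frac12)}\left(\frac{\pi(1+2\tau)}{2\tau}\right)^{2\tau}\Lambda\,\ell^{2\tau}\right]^{1/(1+2\tau)}.\tag{5}$$

The distributional hypotheses hold for $f_i(x)\propto x^{\kappa_i-1}\exp(-x^\tau/\theta_i)$, which includes the Weibull laws. Part (b) applies, for instance, when the $\theta_i$ are equal and the $\kappa_i$ are distinct.

**Theorem 5** (Gamma, inverse gamma and lognormal systems) The following hold as $\nu\to\infty$.

(a) If $f_i(x)\propto x^{\kappa_i-1}e^{-x/\theta_i-\zeta_i/x}$, with $\zeta_i\ge0$ and $\theta_b<\min_{i\ne b}\theta_i$, then $H\asymp\Lambda^2$.

(b) If $f_i(x)\propto x^{-\kappa_i-1}e^{-\zeta_i/x}$, with $\kappa_b>\kappa:=\max_{i\ne b}\kappa_i$, then $H=p^{-\min\{1,2/\kappa\}+o(1)}$.

(c) If all systems are lognormal and Assumption 2 holds, then $H=p^{-1+o(1)}$.

Table 1: The complexity $H$ over $\mathcal B$ when the tail parameters are distinct.

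| True distributions | $H$ |
|---|---|
| Gamma, inverse Gaussian | $\Theta(\log^2(1/p))$ |
| Weibull, common shape $\tau<1$ | $\exp\{\Theta(\log^{1/(1+2\tau)}(1/p))\}$ |
| Inverse gamma, scaled inverse $\chi^2$ | $p^{-\min\{1,2/\kappa\}+o(1)}$ |
| Lognormal | $p^{-1+o(1)}$ |

Ahn and Kim (2023) reduce every row of Table 1 to the gamma case. The rows separate once the family is unknown. For gamma systems, the difficulty is to exclude a heavier tail for the best system. In the other rows, our lower bounds come from a lighter tail for the runner-up.

## 4 DYNAMIC SAMPLING POLICY

For distributions $F$ and $G$, let
$$\Delta(F,G)=\sup_I\big|\sqrt{F(I)}-\sqrt{G(I)}\big|,$$
where $I$ ranges over intervals. This is a metric, and $\Delta\le h$ for densities. Let $F_{i,n}$ be the empirical distribution of the first $n$ outputs of system $i$. Define
$$\mathcal C_{i,n}=\{g\in\mathcal B:\Delta(g,F_{i,n})<r_n\},\qquad r_n^2=\frac4n\log\frac{64kn^4}\delta.$$

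**Algorithm 1**

1. Sample each system once.
2. For each $i$, let $\underline p_i$ and $\overline p_i$ be the infimum and supremum of $p_g(\nu)$ over its current set $\mathcal C_{i,n}$. Set both to zero if that set is empty.
3. Choose $j\in\arg\min_i\underline p_i$ and $j'\in\arg\min_{i\ne j}\underline p_i$.
4. If $\overline p_j\le\underline p_{j'}$, return $j$. Otherwise sample $j$ and $j'$ once each and go to Step 2.

Since $\mathcal B$ is separable under $h$, the optimizations may be restricted to a countable dense subset, which ensures measurability.

**Theorem 6** (a) Algorithm 1 is $\delta$-correct on $\mathcal B$. For every instance and every threshold with a unique best system, with probability at least $1-\delta$,
$$T\le CH\log^3(2H)\log(2H/\delta).$$

(b) Given a fixed budget of $n$ samples per system, choose $g_i\in\mathcal B$ minimizing $\Delta(g,F_{i,n})$ to within $1/n$, and return a minimizer of $p_{g_i}(\nu)$. The probability of false selection is at most
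$$32kn^2\exp\{-cn/(H\log^3(2H))\}.$$

For fixed $\delta\le1/8$, Theorems 1 and 6(a) determine the optimal sample size up to a factor $C\log^4(2H)$. Part (b) returns to the fixed-budget criterion of Ahn and Kim (2023). Under the hypotheses of Theorem 3 it gives an error exponent of at least $p^{o(1)}$, whereas their analysis bounds the crude Monte Carlo exponent by $(1+o(1))p$.

## 5 CONCLUDING REMARKS

Within Bondesson's class, certified selection needs only $p^{-o(1)}$ outputs for Weibull-type tails, while for lognormal tails no policy improves the exponent of crude Monte Carlo. Our results count samples only. We do not give an efficient method for the optimization in Step 2, and the constants depend on the instance. Like any basis for extrapolation, Assumption 1 cannot be verified beyond the range of the data.

## A PROOFS OF THEORETICAL RESULTS

**Proof of Theorem 1.** Let $N_j$ count the samples of system $j$ among the first $\min(T,t)$ draws, and fix $n_j>\mathrm EN_j$. Suppose that, for some $i\ne b$, there are $g_b,g_i\in\mathcal F$ with $p_{g_i}(\nu)<p_{g_b}(\nu)$ and $h^2(f_j,g_j)\le1/(300n_j)$ for $j=b,i$. The event
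$$\{T\le t,\ b\text{ is returned},\ N_b\le8n_b,\ N_i\le8n_i\}$$
has probability at least $3/8$ at the true instance, by Markov's inequality. Its probability is at most $1/8$ after $g_b$ and $g_i$ are substituted.

This event depends on each modified stream $j$ only through its first $\lfloor8n_j\rfloor$ outputs. Total variation is at most $h$, and $h^2$ is subadditive over products. The two probabilities thus differ by at most $\sqrt{16/300}<1/4$, a contradiction.

Now put $q=\sup\{p_g(\nu):g\in\mathcal F,\ h^2(f_b,g)\le1/(300n_b)\}$. By the above, $p_b(\nu)\le q\le p$ and $d_j(q)\ge1/(300n_j)$ for all $j$. Letting $n_j\downarrow\mathrm EN_j$ gives $H\le300t$. □

**Notation.** If $X$ has density $f\in\mathcal B$, write $e^{-V}$ for the density of $\log X$. Then $V'(y)=\varphi(e^y)$, and (2) gives
$$V''=\int k_\lambda\,\mu(d\lambda),\qquad k_\lambda(y)=\big(\lambda e^{y/2}+(1-\lambda)e^{-y/2}\big)^{-2}.$$
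Differentiation gives $|k_\lambda'|\le k_\lambda$ and $k_\lambda-k_\lambda''=6\lambda(1-\lambda)k_\lambda^2$. Hence
$$0<V''(y+s)\le e^{|s|}V''(y),\qquad V''-V''''=6\int\lambda(1-\lambda)k_\lambda^2\,\mu(d\lambda).\tag{6}$$
Tildes denote the same objects for $g\in\mathcal B$, and $D=\tilde V-V$. Note that
$$h^2(f,g)=\int e^{-V}(1-e^{-D/2})^2\ge c\int e^{-V}\min(1,D^2).\tag{7}$$

Let $\omega_s$ be the harmonic measure of $(0,s]$ in $\Omega\setminus(0,s]$, extended by $1$ on that segment. The conformal map $\sqrt{z-s}$ gives
$$\omega_s(x)=\tfrac2\pi\arcsin\sqrt{\min(1,s/x)}\qquad(x>0).$$
We use the maximum principle in its extended form: for subharmonic functions bounded above, finitely many boundary points of the domains below may be ignored (Ransford 1995, Chapter 3).

**Lemma 1** Fix $f\in\mathcal B$. As $\Delta(f,g)\to0$ with $g\in\mathcal B$, both $D$ and $D'$ tend to zero locally uniformly on $\mathbb R$. There is also $y_0$ such that, whenever $\Delta(f,g)$ is small enough:

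(a) $\tilde V(y)\ge c|y|-C$ on $\mathbb R$, and $D$ is holomorphic with $|D(y)|\le Ce^{|\operatorname{Re}y|}$ on $|\operatorname{Im}y|\le\pi/2$;

(b) for $y\ge y_0$, we have $\tilde V'(y)\ge c$ and $|\Lambda_g(e^y)-\tilde V(y)-\log\tilde V'(y)|\le C$.

**Proof of Lemma 1.** Log-concave densities that converge weakly to a density converge almost everywhere (Cule and Samworth 2010, Proposition 2). Convexity then gives locally uniform convergence of $\tilde V$ and $\tilde V'$. It also gives the lower bounds on $\tilde V$ and $\tilde V'$.

By (6), $\tilde\mu[0,1]=\tilde V''(0)\le e(\tilde V'(1)-\tilde V'(0))\le C$. For $\operatorname{Re}z\ge0$ we have $|1-\lambda+\lambda z|\ge\min(1,|z|)/\sqrt2$. Part (a) follows by integrating (2).

Take $y_0\ge1$. For $y\ge y_0$, (6) gives
$$\tilde V'(y+1)-\tilde V'(y)\le e(\tilde V'(y)-\tilde V'(0))\le C\tilde V'(y).$$
Thus $\int_y^\infty e^{\tilde V(y)-\tilde V(s)}ds$ lies between $c/\tilde V'(y)$ and $1/\tilde V'(y)$, which proves (b). □

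**Proof of Theorem 2.** After enlarging $K$, we may assume that $x\ge\max(e^3,e^{y_0})$. Set $\eta=(h^2e^{\Lambda_f(x)})^{1/5}$. By (3), $\eta\le(\alpha/2)^{K\sqrt{\nu/x}/5}$. For large $K$, $\eta$ is small and Lemma 1 applies. The constants below do not depend on $K$.

*Step 1: the observed range.* On $[-1,\log x]$ we have $V\le\Lambda_f(x)+C$. By (7), $\int_{-1}^{\log x}\min(1,D^2)\le C\eta^5$. Every subinterval of length $\eta$ therefore contains a point where $|D|\le C\eta^2$.

For $0\le y\le\log x-1$, choose such points in $[y,y+\eta]$ and in $[y+2\eta,y+3\eta]$. Comparing secant slopes gives $\tilde V'(y)\le V'(y+3\eta)+C\eta$. The same argument on the left of $y$, together with (6), yields
$$|D'(y)|\le C\eta(1+V''(y)).$$
In particular, $|D|+|D'|\le C\eta$ on $[0,1]$.

Let $M(y)=V'(y)-V'(0)=(e^y-1)S(e^y)$. For $y\ge1$, (6) gives $1+V''(y)\le CM(y)$. Since $\tilde M-M=D'-D'(0)$, we obtain $|\tilde S/S-1|\le C\eta$ on $[e,x/e]$.

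*Step 2: continuation.* For $z$ in the upper half-plane, (2) shows that $S(z)$ and $\tilde S(z)$ are nonzero, with arguments in $[-\arg z,0]$. Hence $|\operatorname{Im}\log(\tilde S/S)|<\pi$ on $\Omega$, and
$$\chi=\tanh\big(\tfrac14\log(\tilde S/S)\big)$$
is holomorphic on $\Omega$ with $|\chi|<1$. The maximum principle on $\Omega\setminus(0,x/e]$ gives
$$\log|\chi|\le(\omega_{x/e}-\omega_e)\log(C\eta).$$
On $[x/e,\nu]$ we have $\omega_{x/e}-\omega_e\ge c\sqrt{x/\nu}$. Therefore, with $\beta=(\alpha/2)^{cK}$,
$$|\chi|\le\beta\ \text{ on }[e,\nu],\qquad|D|+|D'|\le\beta\ \text{ on }[0,1].\tag{8}$$

*Step 3: the tail probability.* For any sufficiently small $\beta$, (8) implies $|D'|\le C\beta(1+M)$ on $[0,\log\nu]$. Integrating and using Lemma 1 gives $|D|\le C\beta V$ and $|D'|\le C\beta V'$ at $\log\nu$. By Lemma 1(b),
$$|\Lambda_g(\nu)-\Lambda_f(\nu)|\le C\beta\Lambda_f(\nu)+C.\tag{9}$$
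For large $K$ we have $C\beta\le\alpha$ and $C\le K$. □

**Proof of Theorem 3.** Set $\nu_i=\nu$ for $i\ne b$, and define $\nu_b\le\nu$ by $\Lambda_b(\nu_b)=(1+\varepsilon)\Lambda$. Apply Theorem 2 to $f_i$ at threshold $\nu_i$, with
$$\alpha=\varepsilon/8,\qquad x=\max\{1,\nu_i(\ell/\Lambda)^{2/(1+2\tau)}\}.$$
By (4), the right side of (3) is at most $L=C\Lambda^{1/(1+2\tau)}\ell^{2\tau/(1+2\tau)}$.

Let $h^2(f_i,g)\le e^{-L}$. If $i\ne b$, then $\Lambda_g(\nu)\le(1+\varepsilon/8)\Lambda+C$. If $i=b$, then $\Lambda_g(\nu)\ge\Lambda_g(\nu_b)\ge(1+3\varepsilon/4)\Lambda-C$. Since $\varepsilon\Lambda\to\infty$, the level $q=e^{-(1+\varepsilon/2)\Lambda}$ eventually has $d_i(q)\ge e^{-L}$ for all $i$. Thus $H\le ke^L$. □

The next lemma supplies alternatives for the lower bounds.

**Lemma 2** Let Assumption 2 hold, let $f$ be the density of a runner-up, and let $g\propto fe^{-W}$.

(a) Suppose that $g\in\mathcal B$, that $W\ge-1$, that $W$ is nondecreasing on $[\nu,\infty)$, and that $W(\nu)\ge2(\Lambda_b(\nu)-\Lambda)$. If $J=\int f\min(1,W^2)\to0$ as $\nu\to\infty$, then eventually $H\ge c/J$.

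(b) Suppose that $f$ is as in Theorem 4, or that $f$ is lognormal and $\tau=0$. Given $a_0>0$ and a finite, possibly empty, list of numbers $s_j>0$, put
$$a=a_0+2\sum_j\sqrt{s_j},\qquad v(z)=\frac a{\sqrt z},\qquad\Theta(z)=e^{-a_0/\sqrt z}\prod_j\frac{\sqrt z-\sqrt{s_j}}{\sqrt z+\sqrt{s_j}}.$$
There is $\gamma\in(0,1/2]$, depending only on $f$, such that $g\in\mathcal B$ when
$$W(x)=\gamma a^{2\tau-2}\int_0^x\Theta(t)\,\frac{1+2v(t)}{1+v(t)}\,dt.\tag{10}$$
If $a\ge1$, then $|W(x)|\le x\sup_{t\le x}|\Theta(t)|$.

**Proof of Lemma 2.** (a) We have $\|\sqrt f-\sqrt fe^{-W/2}\|_2^2\le CJ$. Hence $\int fe^{-W}\to1$ and $h^2(f,g)\le CJ$. Moreover, $\Lambda_g(\nu)\ge\Lambda+W(\nu)-o(1)>\Lambda_b(\nu)$. The runner-up therefore has $d_i(q)\le CJ$ for every $q$ in (1).

(b) On $\Omega$ we have $|\Theta|\le1$ and $|(1+2v)/(1+v)|\le2$, which gives the last assertion. For $|z|\ge4\max_js_j$,
$$\log\Theta(z)=-v(z)\big(1+O(\max_js_j/|z|)\big),\tag{11}$$
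with an absolute constant, the maximum being zero for an empty list. Since $s_j\le a^2/4$, it follows that $\Theta=1-v+O(|v|^2)$ for $|v|\le1$. Thus $\Theta\cdot(1+2v)/(1+v)=1+O(\min(1,|v|^2))$ on all of $\Omega$, and
$$zW'(z)=\gamma a^{2\tau-2}z+E(z),\qquad|E(z)|\le C\gamma\min(a^{2\tau},|z|^\tau).$$

Suppose that $\tau>0$. The function $\operatorname{Im}(c_0z^\tau+E)$ is harmonic and bounded below in the upper half-plane. It vanishes on the positive axis, and its lower limit at $-t<0$ is at least $(c_0\sin\pi\tau-C\gamma)t^\tau$. For small $\gamma$ it is nonnegative by the maximum principle. Hence $\tilde\varphi=\varphi+zW'$ is a Pick function.

In the lognormal case $\varphi$ equals $c_0\log z$ plus a constant, and the same argument applies with $\log z$ in place of $z^\tau$. In both cases $W$ is bounded below, so $fe^{-W}$ is integrable. □

**Proof of Theorem 4(a).** Theorem 3 gives the upper bound. For the lower bound, use (10) with an empty list and $a=\rho\ell\sqrt\nu$, where $0<\rho\le1/4$. Integrating over $[\nu/4,\nu]$ gives
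$$W(\nu)\ge c\nu^\tau(\rho\ell)^{2\tau-2}e^{-2\rho\ell}\ge c\rho^{2\tau-2}\varepsilon\nu^\tau,$$
with $c$ independent of $\rho$. Since $\Lambda_b(\nu)-\Lambda\le C\varepsilon\nu^\tau$ and $\tau<1$, a small fixed $\rho$ meets the requirement of Lemma 2(a). For any $x>0$,
$$J\le e^{-\Lambda_f(x)}+x^2e^{-2a/\sqrt x}.\tag{12}$$
Taking $x=a^{2/(1+2\tau)}$ gives $\log H\ge ca^{2\tau/(1+2\tau)}$. This is the claim, because $\Lambda\asymp\nu^\tau$. □

**Proof of Theorem 4(b).** Here $\ell\to\infty$. When treating a given system, rescale its loss and its threshold so that $\Lambda_f(x)\sim x^\tau$. The rescaled threshold, still written $\nu$, satisfies $\nu^\tau\le(1+o(1))\Lambda$, with asymptotic equality for the runner-up.

*Step 1: the extremal potential.* We superpose harmonic measures, as Buyarov and Rakhmanov (1999) do with equilibrium measures. Put
$$B=\frac{\Gamma(\tau+\frac12)}{\sqrt\pi\,\Gamma(\tau+1)}<1,\qquad R=B^{1/\tau},\qquad U(z)=\frac1{2B}\int_0^R\omega_s(z)\,d(s^\tau).$$
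Integration by parts gives $\int_0^\infty(1-\omega_s(x))\,d(s^\tau)=Bx^\tau$. Therefore
$$U(x)\ge\tfrac12(1-x^\tau)\quad(x>0),\qquad\text{with equality on }(0,R].\tag{13}$$
Moreover, $0\le U\le1/2$, $U$ decreases on $(0,\infty)$, and as $x\to\infty$,
$$U(x)\sim\frac m{\sqrt x},\qquad m=\frac{2\tau\sqrt R}{\pi(1+2\tau)}.$$
Let $U_L(z)=LU(z/L^{1/\tau})$. Define $L_0$ by $mL_0^{1+1/(2\tau)}=\ell\Lambda^{1/(2\tau)}$. Then $L_0$ is the right side of (5), $\ell=o(L_0)$, and $L_0=o(\Lambda)$.

*Step 2: the upper bound.* Fix $\sigma\in(0,1)$, let $L=(1+\sigma)L_0$, and suppose that $h^2(f,g)\le e^{-(1+\sigma)L}$. Take $y\ge0$ with $e^y\le RL^{1/\tau}$. On $[y-1,y]$, Lemma 1 gives $|D|\le L^C$ and $V\le e^{\tau y}+o(L)$. By (7),
$$\|D\|_{L^2[y-1,y]}\le\exp\{\tfrac12(e^{\tau y}-(1+\sigma)L)+o(L)\}.$$

By Lemma 1(a), a Taylor polynomial $P$ of degree $O(L)$ satisfies $|D-P|+|D'-P'|\le e^{-2L}$ on this interval. The Nikolskii and Markov inequalities give $\|P\|_\infty+\|P'\|_\infty\le CL^3\|P\|_2$ there. The displayed bound thus also holds for $|D(y)|+|D'(y)|$, uniformly in $y$. Since $M\ge c$ on $[1,\infty)$, (13) gives $\log|\chi|\le-U_L$ on $[e,RL^{1/\tau}]$.

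The maximum principle on $\Omega\setminus(0,RL^{1/\tau}]$ now yields
$$\log|\chi|\le-U_L+\tfrac L2\,\omega_e.$$
On $[RL^{1/\tau},\infty)$ the last term is uniformly $o(U_L)$. Hence, on $[e,\nu]$ and for large $\nu$,
$$\log|\chi|\le-(1-o(1))U_L(\nu)\le-(1+\sigma)\ell.$$
Thus (8) and (9) hold with $\beta=o(\varepsilon)$. The level $q$ from the proof of Theorem 3 gives $H\le k\exp\{(1+\sigma)^2L_0\}$. Let $\sigma\downarrow0$.

*Step 3: the lower bound.* The function $U$ is bounded, continuous and superharmonic on $\Omega$. It is harmonic off $(0,R]$ and vanishes on the negative axis. Its greatest harmonic minorant is therefore zero, and the Riesz decomposition (Ransford 1995) gives
$$U(z)=\int_{(0,R]}G(z,s)\,\xi(ds),\qquad G(z,s)=\log\left|\frac{\sqrt z+\sqrt s}{\sqrt z-\sqrt s}\right|,$$
for a locally finite measure $\xi\ge0$. Letting $z\to+\infty$ shows that $2\int\sqrt s\,\xi(ds)=m$.

Fix $\rho\in(0,1)$ and $0<\sigma<1-B$, and let $L=\rho L_0$. By Dini's theorem, there is $N$ such that
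$$\int_{[1/N,R]}\min(G(x,s),N)\,\xi(ds)\ge U(x)-\sigma/4\qquad(\sigma^2\le x\le1).$$
Choose measures $\xi_L$ on $[1/N,R]$, made of atoms of mass $1/L$, that converge weakly to the restriction of $\xi$. The truncated kernel is uniformly continuous on the relevant compact set. Hence, for large $L$, $\int G(x,s)\,\xi_L(ds)\ge U(x)-\sigma/2$ on $[\sigma^2,1]$.

In Lemma 2(b), take $a_0=\sigma L^{1+1/(2\tau)}$, and let the $s_j$ be the locations of these atoms multiplied by $L^{1/\tau}$. For large $L$,
$$a\le(m+2\sigma)L^{1+1/(2\tau)},\qquad|\Theta(x)|^2\le\min\{1,e^{x^\tau-(1-\sigma)L}\}\quad(x>0).$$
The second bound follows from (13) when $\sigma^2\le x/L^{1/\tau}\le1$. It follows from the factor $e^{-a_0/\sqrt x}$ below this range, and from $|\Theta|\le1$ above it.

Since $\sigma<1-B$, we have $W=o(1)$ uniformly on $(0,RL^{1/\tau}]$, and $W$ increases afterwards. Using $\min(1,u)\le u^{1-\sigma}$,
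$$J\le e^{-(1-\sigma)^2L}\int x^2e^{(1-\sigma)x^\tau}f(x)\,dx=O\big(e^{-(1-\sigma)^2L}\big).$$

If $\sigma$ is small enough in terms of $\rho$, then eventually $a\le\rho\ell\sqrt{(1-\sigma)\nu}$. Also $\max_js_j=o(\nu)$. Integrating (10) over $[(1-\sigma)\nu,\nu]$ and using (11) gives
$$W(\nu)\ge c\sigma\nu^\tau\ell^{-2}e^{-(\rho+o(1))\ell}-o(1).$$
This eventually exceeds $2\varepsilon\Lambda=4e^{-\ell}\Lambda$. Lemma 2(a) gives $\log H\ge(1-\sigma)^2\rho L_0-O(1)$. Let $\sigma\downarrow0$ and then $\rho\uparrow1$. □

**Lemma 3** Suppose that the measure $\mu$ of $f$ is carried by $\{0,1\}$. If $g\in\mathcal B$ and $h=h(f,g)$ is small enough, then for $y\ge0$ both $D(y)$ and $D'(y)$ lie in $[-Che^{2y},\,Che^y]$.

**Proof of Lemma 3.** Lemma 1 and (7) give $\|D\|_{L^2[-1,1]}\le Ch$. By (6),
$$D''-D''''=6\int\lambda(1-\lambda)k_\lambda^2\,\tilde\mu(d\lambda).$$
Multiply by a fixed nonnegative smooth bump supported in $(-1,1)$ and integrate by parts. Since $k_\lambda\ge1/e$ there, $\int\lambda(1-\lambda)\,\tilde\mu(d\lambda)\le Ch$.

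Next, insert into (2) the identity
$$\frac{x-1}{1-\lambda+\lambda x}=(1-\lambda)(x-1)+\lambda\Big(1-\frac1x\Big)-\frac{\lambda(1-\lambda)(x-1)^3}{x(1-\lambda+\lambda x)}.$$
This gives $D=D_0-D_1$, where $D_0\in\operatorname{span}\{1,y,e^y,e^{-y}\}$, $D_1(0)=0$, and $D_1'(y)$ is the $\tilde\mu$-integral of the last fraction at $x=e^y$. Thus $|D_1|\le Ch$ on $[-1,1]$, and $D_1,D_1'\in[0,Che^{2y}]$ for $y\ge0$. It follows that $\|D_0\|_{L^2[-1,1]}\le Ch$, so the four coefficients of $D_0$ are $O(h)$. □

**Proof of Theorem 5.** Assumption 2 holds in all three cases. Taking $q=p/4$ and using $h\ge\Delta$ gives $H\le C/p$. In (a) and (b), each $\mu_i$ is carried by $\{0,1\}$.

(a) Let $\theta=\min_{i\ne b}\theta_i$, and suppose that $h(f_i,g)\le\sigma/\nu$. Lemmas 1(b) and 3 give
$$\Lambda_g(\nu)\le(1/\theta+o(1))\nu\quad(i\ne b),\qquad\Lambda_g(\nu)\ge(1/\theta_b-C\sigma-o(1))\nu\quad(i=b).$$
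For small fixed $\sigma$, the level $q=\exp\{-\nu(1/\theta+1/\theta_b)/2\}$ separates these cases. Hence $H\le C\nu^2$.

For the lower bound, form $g$ from $f_b$ by replacing $e^{-x/\theta_b}$ with $(1+x/t)^{-t/\theta_b}$, where $t=\sigma\nu$, and normalizing. Since $z/(1+z/t)$ is a Pick function, $g\in\mathcal B$ for large $t$. For $t\ge t_0$,
$$0\le(1+x/t)^{-t/(2\theta_b)}-e^{-x/(2\theta_b)}\le\frac{x^2}{4\theta_bt}(1+x/t_0)^{-t_0/(2\theta_b)}.$$
With $t_0$ large and fixed, this gives $h(f_b,g)\le C/t$. Lemma 1(b) gives $\Lambda_g(\nu)\sim\sigma\log(1+1/\sigma)\nu/\theta_b$, which is below $\Lambda$ for small $\sigma$. Thus $d_b(q)\le C/\nu^2$ for every $q$ in (1). Finally, $\Lambda\asymp\nu$.

(b) If $i\ne b$ and $h(f_i,g)\le1/\nu$, Lemmas 1(b) and 3 give $\Lambda_g(\nu)\le\kappa\log\nu+C$. For system $b$, $V'(y)\uparrow\kappa_b$ as $y\to\infty$. Convexity and Lemma 1 then give $\Lambda_g(\nu)\ge(\kappa_b-o(1))\log\nu$, uniformly over $h(f_b,g)\le1/\nu$. The level $q=\nu^{-(\kappa+\kappa_b)/2}$ yields $H\le k\nu^2$. Together with $H\le C/p\asymp\nu^\kappa$, this is the upper bound.

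For the lower bound, apply Lemma 2(a) with $W(x)=x\log^2\nu/\nu$. Then $g\in\mathcal B$, $W(\nu)=\log^2\nu$, and $J=\nu^{-\min(2,\kappa)+o(1)}$.

(c) Use (10) with $\tau=0$, an empty list and $a^2=\nu/\log^3\nu$. Then $W(\nu)\ge c\log^3\nu$, whereas $\Lambda_b(\nu)=O(\log^2\nu)$. Inequality (12) at $x=\nu/\log^9\nu$ gives $J\le p^{1-o(1)}$. Lemma 2(a) completes the proof. □

**Lemma 4** Fix $f\in\mathcal B$. If $g\in\mathcal B$, $0<r\le1/2$ and $\Delta(f,g)\le r$, then $h^2(f,g)\le Cr^2\log^3(1/r)$.

**Proof of Lemma 4.** We may assume that $r$ is small. Let $F$ and $\tilde F$ be the two laws of the log-loss. By Lemma 1(a), both put mass at most $r^2$ outside $[-A,A]$, for an integer $A=O(\log(1/r))$. On each unit interval of $[-A,A]$, a Taylor polynomial of degree $O(\log(1/r))$ approximates $D$ to within $r$.

Cut each unit interval wherever its polynomial crosses a level $\pm2^jr$, with $j\ge1$ and $2^jr\le2$. This produces $O(\log^3(1/r))$ intervals in total. Those on which $|D|\le3r$ together contribute $O(r^2)$ to $h^2$.

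On any other interval $I$, $D$ has constant sign, and either $\sup_I|D|\le5\inf_I|D|$ or $\inf_I|D|\ge1/2$. By symmetry between the two laws, assume that $D>0$. Then $u=1-e^{-D/2}$ satisfies $\sup_Iu\le5\inf_Iu$ in both cases. Since $\tilde F(I)=\int_I(1-u)^2dF$,
$$\int_Iu^2\,dF\le25F(I)\inf_Iu^2\le25\Big(\sqrt{F(I)}-\sqrt{\tilde F(I)}\Big)^2\le25r^2.$$
Summing over the intervals proves the lemma. □

**Proof of Theorem 6.** We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al. 2005, Theorem 5.1). For a class of sets with shatter function $\mathsf s$, each of $\sup(F-F_n)/\sqrt F$ and $\sup(F_n-F)/\sqrt{F_n}$ exceeds $r$ with probability at most $4\mathsf s(2n)e^{-nr^2/4}$. For intervals, $\mathsf s(2n)\le4n^2$. Hence
$$\mathrm P\big(\Delta(f_i,F_{i,n})\ge r\big)\le32n^2e^{-nr^2/4}.\tag{14}$$

Since $\Delta\le h\le\sqrt2$, we have $k/2\le H<\infty$. Fix $q$ with $\sum_i1/d_i(q)\le2H$. If $g\in\mathcal B$ and $h^2(f_i,g)<d_i(q)$, then
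$$p_g(\nu)<q\ \text{ if }i=b,\qquad p_g(\nu)>q\ \text{ if }i\ne b.\tag{15}$$
The inequalities are strict because a slight rescaling of $g$ stays in $\mathcal B$ and can move $p_g(\nu)$ in either direction. In particular, $p_b(\nu)<q$.

(a) By (14) and a union bound, with probability at least $1-\delta$ we have $f_i\in\mathcal C_{i,n}$ for all $i$ and $n$. On this event, any returned index is a minimizer. Lemma 4 also shows that every $g\in\mathcal C_{i,n}$ satisfies
$$h^2(f_i,g)\le Cn^{-1}\log^3(2n)\log(2kn/\delta).$$
This is below $d_i(q)$ once $n\ge n_i:=\lceil C'd_i(q)^{-1}\log^3(2H)\log(2H/\delta)\rceil$, for a suitable $C'$.

Suppose that $j$ and $j'$ have at least $n_j$ and $n_{j'}$ samples. If $j\ne b$, then (15) gives $\underline p_j\ge q>p_b(\nu)\ge\underline p_b$, contradicting the choice of $j$. Hence $j=b$ and $\overline p_j\le q\le\underline p_{j'}$, so the algorithm stops. Each continuing round therefore samples some system $i$ that has fewer than $n_i$ outputs. It follows that $T\le k+2\sum_in_i$.

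(b) Put $r^2=c/(H\log^3(2H))$ with $c$ small. The claimed bound is trivial if $r<1/n$. Otherwise, on the event that $\Delta(f_i,F_{i,n})<r$ for all $i$, we have $\Delta(f_i,g_i)\le3r$. Lemma 4 gives $h^2(f_i,g_i)<1/(2H)\le d_i(q)$, so the selection is correct by (15). The bound now follows from (14). □
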